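# A sieve bootstrap for arbitrary local smoothers in time series with a trend

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which smoothers resampling gives correct simultaneous confidence bands for a trend observed in AR(∞) noise. We require only that the smoother is measurable, shift equivariant, and computed at each point from the data within distance $h$. It may be discontinuous and need not have a limiting distribution.

We propose a sieve bootstrap in which a residual is put back only after a delay and the fitted parameters are slightly perturbed. Over finite sets whose $h$-neighborhood has vanishing length, it is consistent for every such smoother. Over arbitrary finite sets, such as all design points, it estimates a nonvanishing coverage probability consistently if and only if no single innovation, of a size that occurs in the sample, is likely to break the band. When this condition fails, no estimator is consistent both in the model and in all nearby models with slightly trimmed innovations.

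The innovations are i.i.d. with four moments and a log-density with bounded second derivative. The trend and the autoregression must be estimable somewhat more accurately than $(nh)^{-1/2}$. For causal invertible ARMA noise and a trend of Hölder smoothness $\beta>1/2$, this allows $h$ up to $n^{-1/(2\beta+1)}$, apart from a logarithmic factor. The exponent cannot be improved.

## 1. Introduction

We observe
$$Y_t=m(t/n)+Z_t,\qquad t=1,\dots,n,\tag{1.1}$$
with a smooth function $m$ on $[0,1]$ and centered stationary noise $Z_t$. Given a smoother $\hat m$, we want a band around it that contains $m$ with prescribed probability.

Bühlmann (1998) adapted the autoregressive sieve bootstrap to this problem. He proved its validity for linear kernel smoothers, simultaneously over finitely many neighborhoods of the size of the bandwidth, and left the whole interval open. Friedrich, Smeekes and Urbain (2020) obtained neighborhood results for a wild bootstrap.

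Bands over a whole interval are available by Gaussian approximation; see Neumann and Polzehl (1998), Wu and Zhao (2007), Chernozhukov, Chetverikov and Kato (2014) and Cattaneo, Masini and Underwood (2026). This approach also reaches estimators that can be linearized [Claeskens and Van Keilegom (2003), Luo and Zhou (2026)]. Irregular estimators, such as isotonic ones, have been treated individually [Sen, Banerjee and Woodroofe (2010), Tran, Ye, Ding and Han (2026)]. For independent data, Austern and Syrgkanis (2020) dispense with normal limits, but need approximation by functions with three small derivatives.

One would like resampling to work for a smoother about which nothing has been proved. Such a smoother may combine a robust fit, a locally selected bandwidth and hard thresholding. There are three obstacles to a theory of this generality.

*Obstacle 1.* A bootstrap sample contains repeated innovations, and a smoother can react to them.

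*Obstacle 2.* Residuals differ from innovations and depend on the fitted model. For a discontinuous smoother, it does not help that the difference is small.

*Obstacle 3.* A band over the whole interval involves about $1/h$ local events of probability about $h$. The sample has only $1/h$ disjoint windows from which to learn these probabilities.

We remove the first two obstacles by modifying the resampling scheme, and we determine exactly when the third is fatal. Put an innovation of size $y$ at a random time, and let $\rho(y)$ be the probability that the band then misses the trend nearby. Under the assumptions of Section 3, the bootstrap estimates a nonvanishing coverage probability consistently if and only if
$$\max_{1\le t\le n}\rho(\varepsilon_t)\to0\quad\text{in probability},$$
where the $\varepsilon_t$ are the innovations. The same condition is necessary for any method that is to remain consistent under slight trimming of the innovation law. So the failure of the bootstrap for the sample maximum [Bickel and Freedman (1981)] displays the only way in which our scheme can fail. Giné and Zinn (1989) and Mammen (1992) gave necessary and sufficient conditions for means and linear functionals. We know of none for general smoothers, even with independent errors.

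Two of our devices are borrowed. Sampling without replacement turns bootstrap probabilities into U-statistics, as in Politis and Romano (1994) and Bickel, Götze and van Zwet (1997). Adding noise to an estimator weakens its dependence on the data, as in Dwork et al. (2015) and Barber and Janson (2022). Our criterion also resembles the "boosters" in Friedgut's (1999) theory of sharp thresholds.

The results concern the modified scheme. Unlike Bühlmann, we need a smooth innovation density, and at $h\asymp n^{-1/5}$ we need more than two derivatives of $m$ and faster decay of the autoregressive coefficients. Smoothers with tuning parameters chosen from the entire sample are not covered.

Section 2 gives the scheme, Section 3 the main theorem, Section 4 its consequences for confidence bands, and Section 5 the proofs.

## 2. The model and the resampling scheme

The noise in (1.1) satisfies
$$\sum_{j\ge0}\phi_jZ_{t-j}=\varepsilon_t,\qquad \phi_0=1,$$
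with i.i.d. innovations $\varepsilon_t$ of law $F$. Write $\Phi(z)=\sum\phi_jz^j$ and $\Psi=1/\Phi=\sum\psi_jz^j$. Power series act on sequences through the backshift, so $Z=\Psi\varepsilon$. The sum of the absolute coefficients is denoted by $\|\cdot\|_1$.

Let $\beta$ be the smoothness of $m$, and put $r=\lceil\beta\rceil-1$ and $N=\lceil nh\rceil$. The scheme uses a pilot bandwidth $\tilde h$ with $1/\tilde h$ an integer, an order $p$, a noise level $\tau$ and an integer delay $R$.

**Step 1.** Divide $[0,1]$ into cells of length $\tilde h$. On each cell, rescaled to $[0,1]$, fit a polynomial of degree at most $r$ by least squares. Collect all coefficients in a vector $\hat a$. From the residuals compute the Yule–Walker estimates $\hat\phi_1,\dots,\hat\phi_p$.

**Step 2.** Add independent $\mathcal N(0,\tau^2)$ variables to the entries of $\hat a$ and $\hat\phi$. Call the resulting trend and autoregressive polynomial $\tilde m$ and $\tilde\Phi$. With $\tilde\phi_0=1$, put
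$$e_t=\sum_{j=0}^p\tilde\phi_j\{Y_{t-j}-\tilde m((t-j)/n)\},\qquad p<t\le n.$$

**Step 3.** Draw $I_{1-N},\dots,I_n$ in turn. Each is uniform on those elements of $\{p+1,\dots,n\}$ that do not occur among the preceding $R$ draws. Set $\varepsilon_t^*=e_{I_t}$.

**Step 4.** With $\tilde\psi_j$ the Taylor coefficients of $1/\tilde\Phi$, set
$$Y_t^*=\tilde m(t/n)+\sum_{j=0}^N\tilde\psi_j\varepsilon^*_{t-j},\qquad t=1,\dots,n.$$

Steps 1 and 2 are performed once, and $\mathbb P^*$ refers to the draws in Step 3.

## 3. Bootstrapping local bands

A *local band* consists of a finite set $G\subset[0,1]$ and Borel statistics $L_x,U_x$, $x\in G$, with values in $[-\infty,\infty]$, such that:

- $L_x$ and $U_x$ depend only on the $Y_t$ with $|t/n-x|\le h$;
- adding a constant to all observations adds that constant to $L_x$ and $U_x$.

The band, including $G$, may change arbitrarily with $n$. Its coverage probability and the bootstrap estimate are
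$$H=\mathbb P[L_x\le m(x)\le U_x\ \forall x\in G],\qquad H^*=\mathbb P^*[L_x^*\le\tilde m(x)\le U_x^*\ \forall x\in G].$$
The target is $m$ itself, so any bias of the band enters $H$.

Our assumptions are as follows. The first two are those of Bühlmann (1998).

**(A1)** $\mathbb E\varepsilon_t=0$ and $\mathbb E\varepsilon_t^4<\infty$.

**(A2)** $\Phi$ has no zero in $|z|\le1$, and $\sum j|\phi_j|<\infty$.

**(A3)** $F$ has a positive density $f$, and $\log f$ has a bounded second derivative.

**(A4)** $|m^{(r)}(x)-m^{(r)}(x')|\le C_0|x-x'|^{\beta-r}$ for fixed $C_0>0$ and $\beta>1/2$. Subject to this, $m$ may depend on $n$.

**(B)** With $r_n=\tilde h^\beta+\{\log n/(n\tilde h)\}^{1/2}+\sum_{j>p}|\phi_j|$,
$$p\to\infty,\qquad n^{1/2}\log n\le nh=o(R),\qquad p^{1/2}r_n=o(\tau),\qquad p\tau R^{1/2}\log n\to0.$$

Normal, logistic and Student densities satisfy (A3). The lower bound on $h$ excludes no smoother, because a band that is local for one $h$ is local for every larger one.

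Put $G(i)=\{x\in G:|x-i/n|\le3h\}$, and define the *sensitivity* of the band by
$$\rho(y)=\frac1n\sum_{i=1}^n\mathbb P\big[m(x)\notin[L_x,U_x]\text{ for some }x\in G(i)\ \big|\ \varepsilon_i=y\big].\tag{3.1}$$
Conditioning on $\varepsilon_i=y$ always means substituting $y$ for $\varepsilon_i$.

A *trimmed model* is specified by a Borel set $T$ with $F(T)\le1/n$. In it,
$$Y_t=m(t/n)+\sum_{j=0}^N\psi_j\varepsilon'_{t-j},\qquad \varepsilon_t'\text{ i.i.d. with law }F(\cdot\mid T^c).$$
With $\mu=\mathbb E\varepsilon'_t$, this is again a model of the form (1.1) with AR(∞) noise, for large $n$. Its innovations are $\varepsilon'_t-\mu$ and its trend is $m+\mu\sum_{j\le N}\psi_j$. Let $H'$ be the probability in this model that the band covers this trend.

**Theorem 3.1.** *Assume (A1)–(A4) and (B). For any sequence of local bands with $\liminf H>0$, the following are equivalent.*

*(i) $H^*-H\to0$ in probability.*

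*(ii) $\max_{1\le t\le n}\rho(\varepsilon_t)\to0$ in probability.*

*(iii) There are estimators $\hat H$, possibly randomized, such that $\hat H-H\to0$ in probability in the given model and $\hat H-H'\to0$ in probability in every sequence of trimmed models.*

*If these statements hold, one can take $\hat H=H^*$.*

The proof is in Section 5.

**Remark 3.1.** Under these assumptions, $\rho\to0$ uniformly on bounded sets. Only outlying innovations can therefore violate (ii). Note also that trimmed laws need not satisfy (A3). Statement (iii) is about methods that do not depend on extrapolating $f$ into regions without data.

**Remark 3.2.** Independent draws followed by the exact autoregressive recursion, as in the original sieve bootstrap, do not give this generality. Take a window of $k\asymp nh$ observations inside one cell, and suppose $nh^2/p\to\infty$. Let $\mathcal T\subset\mathbb R^k$ consist of the vectors for which some AR($p$) filter, followed by subtraction of a polynomial of degree at most $r$, leaves at most $k-2p-r-2$ distinct values.

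This set is shift invariant and is a finite union of polynomial images of $\mathbb R^{k-1}$, so the data lie in it with probability zero. Independent draws produce of order $nh^2$ repeats, so the bootstrap data lie in it with probability tending to one. The band with $L=-\infty$, $U=-\infty$ on $\mathcal T$ and $U=\infty$ elsewhere has $H=1$ and $H^*\to0$.

### 3.1. The range of bandwidths

Suppose that the $\phi_j$ decay exponentially, as for causal invertible ARMA noise. Put $\nu=n^{2\beta/(2\beta+1)}$. Then (B) holds with
$$p\asymp\log^2n,\qquad n\tilde h\asymp\nu,\qquad\tau=\nu^{-1/2}\log^2n,\qquad R\asymp\nu\log^{-11}n,\qquad nh=\nu\log^{-12}n.$$
This one choice serves all smoothers with windows of half-width at most $n^{-1/(2\beta+1)}\log^{-12}n$. For $\beta>2$ it includes the usual order $n^{-1/5}$. A standard two-point argument [cf. Low (1997)] shows that the exponent is sharp.

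**Proposition 3.2.** *Let the noise be Gaussian and white, and let $h\ge cn^{-1/(2\beta+1)}$ with $c>0$. There are linear local bands with $G=\{1/2\}$ for which no estimator of $H$ is consistent uniformly over the trends in (A4).*

## 4. Constructing confidence bands

A *local smoother* $\hat m(x)$, $x\in G$, is a family of real-valued Borel statistics with the two properties required of $L_x$. Let $\hat s(x)\in(0,\infty)$ be a shift-invariant statistic of the same window. It may be a local standard error or any deterministic shape. Put
$$M=\max_{x\in G}\frac{|\hat m(x)-m(x)|}{\hat s(x)},\qquad M^*=\max_{x\in G}\frac{|\hat m^*(x)-\tilde m(x)|}{\hat s^*(x)},$$
and let $\hat u$ be the $(1-\alpha)$-quantile of $M^*$ under $\mathbb P^*$, where $0<\alpha<1$.

**Corollary 4.1.** *Assume (A1)–(A4) and (B). Then*
$$\sup_u\big|\mathbb P^*[M^*\le u]-\mathbb P[M\le u]\big|\to0\quad\text{in probability}\tag{4.1}$$
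*if and only if (ii) holds for the bands $\hat m\pm u_n\hat s$ whenever $\liminf\mathbb P[M\le u_n]>0$. In that case*
$$\mathbb P\big[|\hat m(x)-m(x)|\le\hat u\,\hat s(x)\ \forall x\in G\big]\to1-\alpha.\tag{4.2}$$

This corollary and the next two also hold, with the same proofs, if the absolute values in $M$, $M^*$ and (4.2) are removed.

### 4.1. Bands over neighborhoods

**Corollary 4.2.** *Assume (A1)–(A4) and (B), and let the Lebesgue measure of $\bigcup_{x\in G}[x-h,x+h]$ tend to zero. Then (4.1) and (4.2) hold for every sequence of local smoothers and scales.*

Since the sequence is arbitrary, the convergence is uniform over smoothers and over the trends in (A4). The corollary applies to running medians, to isotonic regression or total variation denoising within a moving window, and to compositions of such rules with total reach $h$. Boundary points are allowed, as is any number $o(1/h)$ of neighborhoods. This gives a new reason for Bühlmann's notion of simultaneity within neighborhoods: it requires no analysis of the smoother.

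### 4.2. Bands over the whole interval

Here some condition is needed. Take white noise, all design points as $G$, and the band $Y_t\pm u_n$ with $H\to1-\alpha$. Then $\rho(y)=1$ for $|y|>u_n$ and $nF(|y|>u_n)\to-\log(1-\alpha)$, so (ii) fails.

A mild robustness property suffices. Let $\hat m^{i,y}$ be the smoother computed after replacing $\varepsilon_i$ by $y$.

**Corollary 4.3.** *Assume (A1)–(A4) and (B), and let $\hat s$ be deterministic. If*
$$\max_{x\in G(i)}|\hat m^{i,y}(x)-\hat m(x)|=O_P((nh)^{-1/2})\tag{4.3}$$
*uniformly in $1\le i\le n$ and $|y|\le n^{1/4}$, then (4.1) and (4.2) hold, with no restriction on $G$.*

**Example 1.** The replacement changes the data by at most $\|\Psi\|_1|y-\varepsilon_i|$ in $\ell^1$. So (4.3) holds if the $\hat m(x)$ are $\ell^1$-Lipschitz with a common constant $O(1/(nh))$. This covers normalized kernel smoothers and running trimmed means with bandwidth of order $h$, and maxima, minima and medians of these.

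**Example 2.** Let $\hat m(x)=\sum_tk_t(x,Y)Y_t$ be a local smoother with data-dependent weights. Suppose the weights vanish outside the window, reproduce polynomials of degree $r$, and have total variation in $t$ at most $C/(nh)$. The partial sums of $Z$ over a stretch of length $O(nh)$ have maximum $O_P((nh)^{1/2})$, before and after the replacement. Summation by parts bounds the error on $G(i)$ by $O(h^\beta)+O_P((nh)^{-1/2})$ in both cases, and (B) gives (4.3). This covers local polynomials whose bandwidth is selected from $[ch,h]$ by *any* local shift-invariant rule.

## 5. Proofs

Throughout, $n$ is large and $C$ denotes constants that do not depend on $n$. Put $\tilde N=n\tilde h$ and $n'=n-p$. Assumption (B) gives $n'\sim n$, $n=o(R^2)$ and $R\log^3n=o(\tilde N)$. By Wiener's lemma and $\Psi'=-\Phi'\Psi^2$, we have $\sum j|\psi_j|<\infty$. Choose sequences $\delta,\sigma$ with
$$p\tau(\log n)^{1/2}=o(\delta),\qquad\delta=o(\sigma),\qquad\eta:=\sigma(R\log n)^{1/2}\to0.$$

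Call two laws $P,Q$ *$\epsilon$-close* if $P(B)\le e^\epsilon Q(B)+Cn^{-5}$ for all events $B$, and likewise with $P$ and $Q$ exchanged. This holds if $|\log dQ/dP|\le\epsilon$ outside a set of probability $Cn^{-5}$ under both laws. The inequalities extend to expectations of $[0,1]$-valued functions. They can be chained, and they are preserved by measurable maps and by adjoining an independent variable.

### 5.1. Comparing nearby models

**Lemma 5.1.** *Let $\xi_t$, indexed by a finite set of integers, be i.i.d. with law $F$ and independent of $V$. Let $d_t$ be a function of $V$ and $(\xi_s)_{s<t}$, with $\sum d_t^2\le a^2$. The likelihood ratio $\Lambda$ of $(V,\xi+d)$ with respect to $(V,\xi)$ satisfies, under either law,*
$$\mathbb P[|\log\Lambda|>C(az+a^2)]\le2e^{-z^2},\qquad z>0.$$
*For $a\le1$, the laws are therefore $Ca(\log n)^{1/2}$-close, and their total variation distance is at most $Ca$.*

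**Proof.** Let $\ell=\log f$ and $|\ell''|\le K_0$. Integrating the inequality $f(y+b)\ge f(y)\exp\{b\ell'(y)-K_0b^2/2\}$ gives $\mathbb Ee^{b\ell'(\xi_t)}\le e^{K_0b^2/2}$. By successive conditioning, $\sum d_t\ell'(\xi_t)$ is sub-Gaussian with variance proxy $K_0a^2$.

The map from $\xi$ to $x=\xi+d$ is triangular and bijective. We may thus regard $d_t$ as a function of $V$ and the earlier $x_s$, and then $\Lambda=\prod f(x_t-d_t)/f(x_t)$. Under either law, Taylor's formula puts $\log\Lambda$ within $K_0a^2/2$ of a sum of the above kind. This gives the tail bound. The total variation distance is $\mathbb E(1-\Lambda)^+\le\mathbb E|\log\Lambda|$. ∎

If the bound on $\sum d_t^2$ fails with some probability, we apply the lemma to $d_t1\{\sum_{s\le t}d_s^2\le a^2\}$ and add a multiple of that probability to the errors. In particular, the total variation distance tends to zero if $\sum d_t^2=o_P(1)$.

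A *model* $\theta=(m_\theta,\Psi_\theta)$ consists of a function on $[0,1]$ and a power series with constant term one. Under $\mathbb P_\theta$, the data are $m_\theta+\Psi_\theta\varepsilon$, with innovations of law $F$. Let
$$\mathcal M(s)=\{\theta:\|m_\theta-m\|_\infty+\|\Psi_\theta-\Psi\|_1\le s\}.$$
Call $\theta$ *finite* if $\Psi_\theta$ has degree at most $N$. Our reference model is $\theta_0=(m,\Psi_0)$ with $\Psi_0=\sum_{j\le N}\psi_jz^j$, and a subscript $0$ refers to it. We have $\|\Psi_0-\Psi\|_1=o(1/N)=o(n^{-1/2})$ and $\|1/\Psi_0\|_1\le C$.

For $\delta\le s\le3\sigma$, data from $\theta\in\mathcal M(s)$ can be written as
$$Y=m+\Psi_0X,\qquad X=\varepsilon+d,\qquad d=\Theta\varepsilon+b,\qquad\|\Theta\|_1+\|b\|_\infty\le Cs.\tag{5.1}$$
Here $\Theta=\Psi_\theta/\Psi_0-1$ has no constant term, and $b=\Psi_0^{-1}(m_\theta-m)$, with the difference extended by zero outside $1,\dots,n$. For the true model, $b=0$ and $\|\Theta\|_1=o(n^{-1/2})$. Hence $\mathbb E\sum_{t=1-N}^nd_t^2\to0$, and Lemma 5.1 gives, for the laws of the data,
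$$\|\mathbb P-\mathbb P_0\|_{TV}\to0.\tag{5.2}$$

In a finite model, the band at $x$ depends only on the innovations with indices in
$$J_x=[nx-nh-N,\ nx+nh]\cap\{1-N,\dots,n\}.$$
This interval has at most $w=3N+1$ elements. For $A\subset G$, define the event of a miss by
$$\mathcal E_\theta^c(A)=\{m_\theta(x)\notin[L_x-c,U_x+c]\text{ for some }x\in A\}.$$
We omit $c$ when it is zero, and omit $\theta$ when $m_\theta=m$.

**Lemma 5.2.** *Let $\theta\in\mathcal M(\delta)$ be finite and $|c|\le\sigma$. Suppose that all $J_x$, $x\in A$, lie in an interval $I$ of $j\le R$ integers. With $q=\mathbb P_0[\mathcal E(A)]$,*
$$|\mathbb P_\theta[\mathcal E_\theta^c(A)]-q|\le C(\eta q+j/R^2).$$

**Proof.** Apply (5.1) to any $\theta'\in\mathcal M(3\sigma)$. By the Cauchy–Schwarz inequality, $\sum_{t\in I}d_t^2\le C\sigma^2(R+S)$, where $S$ is a convex combination of the sums $\sum_{t\in I}\varepsilon_{t-k}^2$, $k\ge1$. The mean and variance of $S$ are at most $Cj$. So $S\le CR$ except with probability $Cj/R^2$. For every event $B$ determined by the band on $A$, Lemma 5.1 now gives
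$$|\mathbb P_{\theta'}[B]-\mathbb P_0[B]|\le C(\eta\,\mathbb P_0[B]+j/R^2).\tag{5.3}$$

Write $\mathcal E^c(A)=\mathcal B_+^c\cup\mathcal B_-^c$, where $\mathcal B_+^c=\{U_x+c<m(x)\text{ for some }x\in A\}$ and $\mathcal B_-^c=\{L_x-c>m(x)\text{ for some }x\in A\}$. By equivariance,
$$\mathbb P_0[\mathcal B_\pm^c]=\mathbb P_{(m\pm c,\Psi_0)}[\mathcal B_\pm^0].\tag{5.4}$$
Hence (5.3) shows that $\mathcal B_\pm^{-2\sigma}\setminus\mathcal B_\pm^{2\sigma}$ has $\mathbb P_0$-probability $O(\eta q+j/R^2)$. The same follows for $\mathcal E^{-2\sigma}(A)\setminus\mathcal E^{2\sigma}(A)$. Both $\mathcal E(A)$ and $\mathcal E^c_\theta(A)$ lie between these last two events. Apply (5.3) once more, with $\theta'=\theta$ and $B=\mathcal E^c_\theta(A)$. ∎

From now on assume $\liminf H>0$. Cut the integers into *blocks* of length $w$, and let $G_b$ consist of those $x$ for which $J_x$ begins in block $b$. Under $\mathbb P_0$, the events $\mathcal E(G_b)$ with $b$ even are independent, and so are those with $b$ odd. By (5.2), the probability that none occurs is bounded away from zero. Hence $\sum_b\mathbb P_0[\mathcal E(G_b)]\le C$.

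Next cut the integers into *batches* of length $R$. Call $b$ a *seam* if blocks $b$ and $b+1$ do not lie in one batch. A given $b$ is a seam for at most $2w$ of the $R$ possible positions of the cuts. We can therefore fix the cuts so that the sum of $\mathbb P_0[\mathcal E(G_b)]$ over seams is at most $Cw/R$.

Let $B_1,\dots,B_K$ be the batches that meet $[1-N,n]$, so that $KR\sim n$. Put
$$A_k=\{x\in G:J_x\subset B_k\},\qquad q_k=q_k(\theta,c)=\mathbb P_\theta[\mathcal E^c_\theta(A_k)].$$
Each $x\in G$ lies in some $A_k$, or in $G_b$ for a seam $b$. Lemma 5.2 and $n=o(R^2)$ give, uniformly in finite $\theta\in\mathcal M(\delta)$ and $|c|\le\sigma$,
$$\sum_b\mathbb P_\theta[\mathcal E_\theta^c(G_b)]\le C,\qquad\sum_{\text{seams}}\mathbb P_\theta[\mathcal E_\theta^c(G_b)]\to0,\qquad\sum_k|q_k(\theta,c)-q_k(\theta_0,0)|\to0.\tag{5.5}$$
Different batches are independent. With the same uniformity, it follows that
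$$1-\mathbb P_\theta[\mathcal E_\theta^c(G)]=\prod_k(1-q_k)+o(1)=H+o(1).\tag{5.6}$$
In particular, $\sum q_k\le C$ and $1-q_k\ge1/C$. Finally, each $G_b$ meets $G(i)$ for only $O(N)$ values of $i$, so
$$n^{-1}\sum_{i=1}^n\mathbb P_\theta[\mathcal E_\theta^c(G(i))]\le Ch.\tag{5.7}$$

### 5.2. The sensitivity

For finite $\theta$ define
$$\chi_k=\frac{1_{\mathcal E_\theta^c(A_k)}-q_k}{1-q_k},\qquad g_\theta^c(y)=\frac1n\sum_k\sum_{i\in B_k}\mathbb E_\theta[\chi_k\mid\varepsilon_i=y],\qquad v_\theta=n\int g_\theta^2\,dF,$$
where $g_\theta=g_\theta^0$. Then $|g^c_\theta|\le C$ and $\int g^c_\theta\,dF=0$.

**Lemma 5.3.** *For each $\kappa>0$, uniformly in finite $\theta\in\mathcal M(\delta)$,*
$$nF(|g_\theta-\rho|>\kappa)\to0,\tag{5.8}$$
$$n\int g_\theta^2\,1\{|g_\theta|\le\kappa\}\,dF\le C(\kappa^2+R/n)^{1/4}.\tag{5.9}$$
*Consequently $\sup_\theta v_\theta\to0$ if (ii) holds, and $\limsup_n\inf_\theta v_\theta>0$ if it fails.*

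**Proof.** Define $\rho_\theta^c$ as in (3.1), using $\mathbb P_\theta$ and $\mathcal E_\theta^c(G(i))$.

*(a) For finite $\theta$ and $|c|\le\sigma$, $\sup_y|g_\theta^c(y)-\rho_\theta^c(y)|\to0$.* Let $D_i=\{x\in G:i\in J_x\}$ and $\pi_i(y)=\mathbb P_\theta[\mathcal E_\theta^c(D_i)\mid\varepsilon_i=y]$. If $D_i\subset A$, a miss on $A\setminus D_i$ does not involve $\varepsilon_i$. Thus
$$0\le\mathbb P_\theta[\mathcal E_\theta^c(A)\mid\varepsilon_i=y]-\pi_i(y)\le\mathbb P_\theta[\mathcal E_\theta^c(A)].$$
Taking $A=G(i)$ and using (5.7) gives $\rho_\theta^c=n^{-1}\sum_{i=1}^n\pi_i+O(h)$.

We may take $A=A_k$ when $i\in B_k$ is at distance at least $w$ from the ends of $B_k$. This gives $|\mathbb E_\theta[\chi_k\mid\varepsilon_i=y]-\pi_i(y)|\le Cq_k$. The remaining $i$, together with those outside $1,\dots,n$, number $O(Kw+R)=o(n)$. Since $R\sum q_k=o(n)$, we obtain $g_\theta^c=n^{-1}\sum_{i=1}^n\pi_i+o(1)$, uniformly in $y$.

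*(b) Uniformly in $\theta\in\mathcal M(\delta)$, finite or not, in $|y|\le n^{1/4}$ and in $|y'-y|\le\delta$,*
$$\rho_0^\sigma(y')-o(1)\le\rho_\theta(y)\le\rho_0^{-\sigma}(y')+o(1).\tag{5.10}$$
Fix $i$, set $\varepsilon_i=y$, and use (5.1). The band on $G(i)$ depends on $X_t$ for $t$ in an interval $I\ni i$ of length $O(N)$. We have
$$\mathbb E\sum_{t\in I}d_t^2\le C\delta^2(N+y^2)\to0.$$
Let $V$ consist of the innovations before $I$, and put $X^\circ=(X_t)_{t\in I\setminus\{i\}}$. By Lemma 5.1, $(V,X^\circ)$ is within $o(1)$ in total variation of $(V,\xi)$, where $\xi$ is an i.i.d. vector from $F$, independent of $V$.

It remains to deal with the $i$th coordinate. Since $d=\{1-(1+\Theta)^{-1}\}X+(1+\Theta)^{-1}b$, we can write
$$X_i-y'=\gamma(X^\circ),\qquad\gamma(x)=a(V)+u\cdot x,\qquad\mathbb E|a(V)|+\|u\|_1\le C\delta,$$
with a deterministic vector $u$. The affine map $\Gamma x=x-\gamma(x)\mathbf 1$ has determinant $1-u\cdot\mathbf 1\to1$. Moreover,
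$$\Big|\sum_t\{\ell(\xi_t-\gamma(\xi))-\ell(\xi_t)\}\Big|\le|\gamma(\xi)|\,\Big|\sum_t\ell'(\xi_t)\Big|+CN\gamma(\xi)^2=o_P(1).$$
So the likelihood ratio of $\Gamma^{-1}\xi$ with respect to $\xi$, given $V$, tends to one in probability, and hence in $L^1$. Applying $\Gamma$ shows that $\xi$ and $\Gamma\xi$ are within $o(1)$ in total variation.

Therefore the vector $(X_t-\gamma(X^\circ))_{t\in I}$ is within $o(1)$ in total variation of an i.i.d. vector with $y'$ substituted at $i$. Subtracting $\gamma(X^\circ)$ moves the band by $\Psi_0(1)\gamma(X^\circ)=o_P(\sigma)$. As $\|m_\theta-m\|_\infty=o(\sigma)$, averaging over $i$ gives (5.10).

*(c) Proof of (5.8).* If $\zeta_k$ is a centered function of the innovations in $B_k$, the Cauchy–Schwarz and Bessel inequalities give
$$n\int\Big(\frac1n\sum_k\sum_{i\in B_k}\mathbb E[\zeta_k\mid\varepsilon_i=y]\Big)^2dF(y)\le\frac{KR}n\sum_k\mathbb E\zeta_k^2.$$
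With $\zeta_k=\chi_k$ this yields
$$n\int(g_\theta^c)^2\,dF\le C.\tag{5.11}$$
Now let $\theta=\theta_0$, and let $\zeta_k$ be the difference between the versions of $\chi_k$ for $c=-\sigma$ and $c=\sigma$. The two events are nested, so $\mathbb E\zeta_k^2\le C\{q_k(\theta_0,-\sigma)-q_k(\theta_0,\sigma)\}$. By (5.5), $n\int(g_0^{-\sigma}-g_0^\sigma)^2dF\to0$.

By (a) and (b), both $\rho$ and $g_\theta$ lie between $g_0^\sigma-o(1)$ and $g_0^{-\sigma}+o(1)$ on $|y|\le n^{1/4}$. Since $nF(|y|>n^{1/4})\to0$, Chebyshev's inequality gives (5.8).

*(d) Proof of (5.9).* Let $\varphi$ be $g_\theta1\{|g_\theta|\le\kappa\}$ minus its mean, and put $S_k=\sum_{i\in B_k}\varphi(\varepsilon_i)$. By Hölder's inequality, the left side of (5.9) is
$$n\int g_\theta\varphi\,dF=\sum_k\frac{\mathbb E_\theta[1_{\mathcal E_\theta(A_k)}S_k]}{1-q_k}\le C\Big(\sum_kq_k\Big)^{3/4}\Big(\sum_k\mathbb ES_k^4\Big)^{1/4}.$$
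We have $|\varphi|\le2\kappa$, and $\int\varphi^2dF\le C/n$ by (5.11). Thus $\mathbb ES_k^4\le C(R^2/n^2+\kappa^2R/n)$, which proves (5.9).

*(e) The consequences.* Statement (ii) says that $nF(\rho>\kappa)\to0$ for all $\kappa>0$. If it holds, (5.8) and (5.9) give $\limsup_n\sup_\theta v_\theta\le C\kappa^{1/2}$ for every $\kappa$. If it fails, then for some $\kappa\in(0,1]$,
$$nF(\rho>\kappa)\ge\kappa\quad\text{along a subsequence}.\tag{5.12}$$
Along it, (5.8) gives $\inf_\theta v_\theta\ge\kappa^3/4-o(1)$. ∎

Parts (a) and (b) and (5.11) also give $\rho(y)\le C\{nF([y-\delta,y+\delta])\}^{-1/2}+o(1)$ for $|y|\le n^{1/4}$. Since $n\delta\to\infty$, this proves the first claim of Remark 3.1.

### 5.3. The residuals and the draws

Let $\tilde\theta$ be the finite model used in Step 4. The next lemma says that a random subsample of the residuals behaves, with small *relative* error, like an i.i.d. sample independent of the fit.

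**Lemma 5.4.** *There is a pair $(\bar\theta,\bar e)$, within $o(1)$ in total variation of $(\tilde\theta,e)$, with the following properties. The model $\bar\theta$ is finite and lies in $\mathcal M(\delta)$. If $\pi$ is an independent, uniformly distributed ordered sample of $3R$ distinct indices from $\{p+1,\dots,n\}$, then $(\bar\theta,\bar e_\pi)$ and $(\bar\theta,\xi_1,\dots,\xi_{3R})$ are $o(1)$-close. Here the $\xi_j$ are i.i.d. with law $F$ and independent of $\bar\theta$.*

**Proof.** *(a) The estimates.* In each cell, the Gram matrix divided by $\tilde N$ tends uniformly to a fixed nonsingular matrix. So $\hat a=\sum_su_sY_s$, where $\|u_s\|\le C/\tilde N$ and $u_s$ involves only the cell containing $s/n$. Substituting $Z=\Psi\varepsilon$ gives
$$\hat a=a_0+\sum_{t\le n}z_t\varepsilon_t,\qquad\|z_t\|\le C/\tilde N,\qquad\sum_{t\le0}\|z_t\|\le C/\tilde N,\qquad\sum_t|z_{t,j}|\le C$$
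for each coordinate $j$. The piecewise polynomial with coefficients $a_0$ is within $C\tilde h^\beta$ of $m$.

In this formula replace $\varepsilon_t$, $1\le t\le n$, by $\bar\varepsilon_t=\varepsilon_t1\{|\varepsilon_t|\le n^{1/4}\}$, and call the result $\bar a$. Then $\mathbb P[\bar a\ne\hat a]\to0$ and $|\mathbb E\bar\varepsilon_t|\le Cn^{-3/4}$. Bernstein's inequality for each coordinate, with $\tilde N\ge n^{1/2}\log n$, shows that the fit in Step 1 has uniform error $O_P(r_n)$.

Lemma 6.2 of Bühlmann (1998) states the following under (A1) and (A2). If the average squared error of the trend estimate is $O_P(b_n)$, with $b_n\to0$ and $p=o(\min\{(n/\log n)^{1/2},b_n^{-1/2}\})$, then
$$\max_{j\le p}|\hat\phi_j-\phi_j|=O_P\Big((\log n/n)^{1/2}+\sum_{j>p}|\phi_j|+b_n^{1/2}\Big).$$
It applies with $b_n=r_n^2$. The Euclidean error of $\hat\phi$ is thus $O_P(p^{1/2}r_n)=o_P(\tau)$. Replacing $\hat\phi$ by $(\phi_1,\dots,\phi_p)$ before the Gaussian noise is added therefore costs $o(1)$ in total variation, jointly with the innovations.

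*(b) Construction.* Make both replacements, and let $\omega$ be the perturbed parameter vector. Now $\tilde\Phi$ is independent of the innovations, and
$$\|\tilde m-m\|_\infty+\|\tilde\Phi-\Phi\|_1=o_P(\delta).$$
By a Neumann series, the fitted model lies in $\mathcal M(\delta)$ with probability tending to one. Let $\bar\theta$ be that model when it does, and $\theta_0$ otherwise.

The residuals are $\varepsilon_t+d_t$, where
$$d=(\tilde\Phi-\Phi)Z+\tilde\Phi(m-\tilde m).$$
Thus $d_t$ is a function of $\omega$ and $(\varepsilon_s)_{s<t}$. Conditioning on $\tilde\Phi$ in the first term gives $\sum_td_t^4=o_P(n\delta^4)$. Put
$$\bar d_t=d_t1\Big\{\sum_{p<s\le t}d_s^4\le n\delta^4\Big\},\qquad\bar e=\varepsilon+\bar d.$$
Then $(\bar\theta,\bar e)$ is within $o(1)$ of $(\tilde\theta,e)$ in total variation.

*(c) Decoupling.* Let $S$ be the set of entries of $\pi$. We always have $\bar d_t^2\le n^{1/2}\delta^2$ and $\sum_t\bar d_t^2\le n\delta^2$. Chernoff's bound holds for sampling without replacement [Hoeffding (1963), Theorem 4]. As $R\ge n^{1/2}\log n$, it gives
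$$\sum_{t\in S}\bar d_t^2\le C\delta^2R\quad\text{except with probability }Cn^{-5}.\tag{5.13}$$

Let $P_1$ be the law of $(\pi,\omega,\varepsilon)$. Let $P_2$ be its law when $\Delta=\sum_{t\in S}z_t\bar\varepsilon_t$ is subtracted from $\bar a$ before the noise is added. We use Bernstein's inequality in Hilbert space [Pinelis (1994)]: a sum of independent centered vectors, with norms at most $b$ and total variance $v$, exceeds $x$ in norm with probability at most $2\exp\{-x^2/(2v+2bx/3)\}$. It shows that, except with probability $Cn^{-5}$,
$$\|\Delta\|\le C(R\log n)^{1/2}/\tilde N\le C\tau(R/\tilde N)^{1/2}=o(\tau/\log n).$$
Given $(\pi,\varepsilon)$, the two laws of $\omega$ are Gaussian with covariance $\tau^2$ times the identity, and their means differ by $\Delta$. Hence $P_1$ and $P_2$ are $o(1)$-close. In particular, (5.13) also holds under $P_2$.

Under $P_2$ and given $\pi$, the variables $(\varepsilon_t)_{t\in S}$ are i.i.d. and independent of $V=(\omega,(\varepsilon_t)_{t\notin S})$. Apply Lemma 5.1 with (5.13) and average over $\pi$. This shows that, under $P_2$, the pair $(\omega,\bar e_\pi)$ is $o(1)$-close to $(\omega,\xi)$ with $\xi$ independent of $\omega$. Passing from $P_2$ to $P_1$ on both sides completes the proof. ∎

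The index sequence in Step 3 is uniformly distributed over the sequences with no repeat within distance $R$. The number of ways to extend such a sequence at either end depends only on its length. The law is therefore stationary and invariant under time reversal, and we may extend the sequence to cover $B_1,\dots,B_K$. Any $R$ consecutive indices form a uniform ordered sample without replacement.

**Lemma 5.5.** *Let $\iota_k\in\{0,1\}$ be a function of $(I_t)_{t\in B_k}$ with mean $1-\hat q_k$. Then*
$$\Big|\mathbb E^*\prod_k\iota_k-\prod_k(1-\hat q_k)\Big|\le C\,\frac Rn\sum_k\hat q_k.$$

**Proof.** The tuples $(I_t)_{t\in B_k}$ form a stationary Markov chain. Let $Q$ be its transition operator. We bound its norm by a standard coupling argument [cf. Ollivier (2009)].

Define the distance between two tuples as the least number of transpositions of labels that carry one to the other. If two tuples differ by one transposition, couple their successors by the same transposition. The successors then agree unless one of the two labels is drawn, which has probability at most $\lambda=2R/(n'-R)$. So $Q$ multiplies Lipschitz constants by at most $\lambda$. By time reversal, so does its adjoint $Q^\dagger$. Every nonconstant eigenfunction of $Q^\dagger Q$ thus has eigenvalue at most $\lambda^2$. Hence $Q$ has $L^2$ norm at most $\lambda$ on centered functions.

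Put $y_{K+1}=1$ and $y_k=\iota_kQy_{k+1}$. Let $a_k\in[0,1]$ and $b_k$ be the mean and standard deviation of $y_k$, so that $a_1=\mathbb E^*\prod\iota_k$. From $y_k=a_{k+1}\iota_k+\iota_kQ(y_{k+1}-a_{k+1})$ we get
$$|a_k-(1-\hat q_k)a_{k+1}|\le\lambda\hat q_k^{1/2}b_{k+1},\qquad b_k\le\hat q_k^{1/2}+\lambda b_{k+1}.$$
The error is therefore at most $\sum_k\sum_{j\ge1}\lambda^j(\hat q_k\hat q_{k+j})^{1/2}\le\lambda(1-\lambda)^{-1}\sum_k\hat q_k$. ∎

### 5.4. Proofs of the main results

**Proof of Theorem 3.1.** *Equivalence of (i) and (ii).* Since $H^*$ is a function of $(\tilde\theta,e)$, we may replace this pair by $(\bar\theta,\bar e)$. Write $q_k=q_k(\bar\theta,0)$, and let $\hat q_k$ be the bootstrap probability of a miss on $A_k$. Then $\hat q_k$ is a U-statistic of degree $R$ in $\bar e$. Its kernel is an indicator, depends on $\bar\theta$, and has mean $q_k$ under $F^{\otimes R}$. The bootstrap probability of a miss on $G_b$ has the same form. Put
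$$W=\sum_k\frac{\hat q_k-q_k}{1-q_k}.$$

Consider first the *ideal case*, in which $\bar e$ is replaced by an i.i.d. sample $\xi_1,\dots,\xi_{n'}$ from $F$, independent of $\bar\theta$. Condition on $\bar\theta$. In the Hoeffding decomposition, the variance of the $j$th component of $\hat q_k$ equals that of the $j$th component of its symmetrized kernel, multiplied by $\binom Rj/\binom{n'}j\le(R/n')^j$. Hence $\operatorname{Var}\hat q_k\le(R/n')q_k$, and the nonlinear part of $\hat q_k$ has variance at most $(R/n')^2q_k$.

The linear part of $W$ is $(n/n')\sum_tg_{\bar\theta}(\xi_t)$. The rest has $L^2$ norm at most $C(R/n)\sum q_k^{1/2}\le C(R/n)^{1/2}$.

The kernels with $k$ odd can be evaluated on disjoint parts of the sample. So $\sum_{k\text{ odd}}\hat q_k$ is the conditional expectation, given the unordered sample, of a sum of independent Bernoulli($q_k$) variables. By Jensen's inequality its third moment is bounded, and the same holds for even $k$. Together with (5.5), this proves in the ideal case that
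$$\begin{gathered}\mathbb EW^2=\mathbb Ev_{\bar\theta}+o(1),\qquad\mathbb E\Big(\sum_k\hat q_k\Big)^3\le C,\\ \mathbb E\sum_k(\hat q_k-q_k)^2\to0,\qquad\mathbb E\sum_{\text{seams}}\mathbb P^*[\text{miss on }G_b]\to0.\end{gathered}\tag{5.14}$$

We now transfer (5.14) to $\bar e$. A product of at most three of our U-statistics is an average over at most three independent ordered samples of indices. Given the pattern of coincidences among these samples, their distinct indices are distributed as an initial segment of $\pi$ in Lemma 5.4. Multiply the product by a function of $\bar\theta$ with values in $[0,C]$. By that lemma, the expectation is $1+o(1)$ times its ideal value, plus $O(n^{-5})$, uniformly over such products.

After expanding the powers, each expectation in (5.14) is a fixed linear combination of sums of at most $n^3$ such nonnegative terms. Each of these sums is bounded in the ideal case, so it changes by $o(1)$. Thus (5.14) holds for $\bar e$.

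By (5.14) and Lemma 5.5, $H^*=\prod(1-\hat q_k)+o_P(1)$. Write $1-\hat q_k=(1-q_k)(1-x_k)$. Then $\sum x_k=W\ge-C$ and $\sum x_k^2=o_P(1)$. With (5.6) we obtain
$$H^*=He^{-W}+o_P(1).$$
So (i) holds exactly when $W\to0$ in probability. By (5.14), $W^2$ is uniformly integrable, and this is equivalent to $\mathbb Ev_{\bar\theta}\to0$. By Lemma 5.3, it is equivalent to (ii).

*Equivalence of (ii) and (iii).* The law $\mathbb P'$ of a trimmed model is $\mathbb P_0$ conditioned on no innovation in $B_1,\dots,B_K$ lying in $T$. Hence $\mathbb P'\le C\,\mathbb P_0$. Together with (5.2), this shows that any statistic tending to zero in probability under $\mathbb P$ also does so under $\mathbb P'$.

By Hölder's inequality, the trend of the trimmed model differs from $m$ by $O(n^{-3/4})=o(\sigma)$. So (5.5), (5.6) and $\mathbb P'\le C\,\mathbb P_0$ give
$$H'=\prod_k(1-q_k')+o(1),\qquad q_k'=\mathbb P'[\mathcal E(A_k)].$$
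Now let $q_k=q_k(\theta_0,0)$, and let $n_k$ count the $i\in B_k$ with $\varepsilon_i\in T$. Then
$$q_k-q_k'=\frac{\mathbb E_0[(1_{\mathcal E(A_k)}-q_k)1\{n_k\ge1\}]}{(1-F(T))^R}=\mathbb E_0[(1_{\mathcal E(A_k)}-q_k)\,n_k]+O(R^2/n^2).$$
Each of these differences is $O(R/n)$, and $\sum_k(q_k-q_k')/(1-q_k)=n\int_Tg_0\,dF+O(R/n)$. With (5.6) and (5.8) it follows that
$$H'=H\exp\Big(n\int_T\rho\,dF\Big)+o(1).\tag{5.15}$$

If (ii) holds, the exponent tends to zero for every sequence of sets $T$. Then (i) gives (iii) with $\hat H=H^*$.

If (ii) fails, use (5.12) to choose $T\subset\{\rho>\kappa\}$ with $F(T)=\kappa/n$ along a subsequence. There (5.15) gives $H'-H\ge\kappa^2H-o(1)$. Any estimator with $\hat H-H\to0$ under $\mathbb P$ has the same property under $\mathbb P'$, so it is not consistent for $H'$. ∎

**Proof of Proposition 3.2.** Let $b=cn^{-1/(2\beta+1)}$. Take $L=-\infty$, and let $U$ be the average of the $Y_t$ with $|t/n-1/2|\le b$. For $m=0$ we have $H=1/2$.

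Now let $m(x)=ab^\beta\varphi((x-1/2)/b)$, where $\varphi$ is smooth, supported in $[-1,1]$, and satisfies $\varphi(0)>\frac12\int\varphi$. For small $a>0$, (A4) holds. The bias of $U$ is negative and of the same order as its standard deviation, so $\limsup H<1/2$. Since $\sum_tm(t/n)^2=O(1)$, the two Gaussian models are mutually contiguous. No estimator can be consistent in both. ∎

**Proof of Corollary 4.1.** Necessity follows from Theorem 3.1.

For sufficiency, suppose first that $\liminf\mathbb P[M\le u_n]>0$. If the band $\hat m\pm u_n\hat s$ still covers $m$ after being narrowed by $\sigma$, then $M<u_n$. So (5.2) and (5.6) give $\mathbb P[M=u_n]\to0$. Applying this along subsequences shows that the largest atom of $M$ tends to zero.

For $0<a<1$, the $a$-quantile $u_n(a)$ of $M$ therefore satisfies $\mathbb P[M\le u_n(a)]\to a$. By Theorem 3.1, $\mathbb P^*[M^*\le u_n(a)]\to a$ in probability. Monotonicity and a fine finite grid of values $a$ give (4.1). For every small $\epsilon>0$, the quantile $\hat u$ lies between $u_n(1-\alpha-\epsilon)$ and $u_n(1-\alpha+\epsilon)$ with probability tending to one. This gives (4.2). ∎

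**Proof of Corollary 4.2.** A maximal $2h$-separated subset of $G$ has $o(1/h)$ points. So $G(i)$ is nonempty for only $o(n)$ values of $i$, and $\sup_y\rho(y)\to0$. Apply Corollary 4.1. ∎

**Proof of Corollary 4.3.** Take a band $\hat m\pm u_n\hat s$ with $\liminf H>0$, and let $\epsilon>0$. By (4.3) and (5.2), there is a constant $z$ such that, with $c=zN^{-1/2}$,
$$\mathbb P[\mathcal E(G(i))\mid\varepsilon_i=y]\le\mathbb P_0[\mathcal E^{-c}(G(i))]+\epsilon$$
for all $i$ and $|y|\le n^{1/4}$.

Split the event on the right into its two one-sided parts and use (5.4). Shifting the trend by $c$ amounts to shifting the $O(N)$ relevant innovations by $c/\Psi_0(1)$. Lemma 5.1, with $a=O(z)$, therefore gives
$$\mathbb P_0[\mathcal E^{-c}(G(i))]\le C_\epsilon\,\mathbb P_0[\mathcal E(G(i))]+\epsilon.$$
Averaging over $i$ and using (5.7) yields $\sup_{|y|\le n^{1/4}}\rho(y)\le2\epsilon+o(1)$. Since $\max_{t\le n}|\varepsilon_t|\le n^{1/4}$ with probability tending to one, (ii) holds, and Corollary 4.1 applies. ∎
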